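# Spontaneous Frequency Division in the Robust Rate-Maximization Game: Sharp Uncertainty Thresholds for Randomized Waterfilling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust rate-maximization game on a $Q$-user frequency-selective Gaussian interference channel without spectral masks, when the uncertainty bound $\epsilon$ is too large for contraction arguments. The users waterfill on random subsets of the tones, with arbitrarily small random errors in their interference estimates. We prove that, from every initial allocation, they almost surely reach an exact frequency-division multiple access (FDMA) equilibrium in finite time. This holds for $\epsilon>1$ when updates can be concurrent, and for $\epsilon>\sqrt{Q-1}$ when they occur one at a time. Neither threshold can be lowered. The channel only needs sufficiently many tones with bounded noise and cross gains, so interference may be strong and asymmetric. Every FDMA equilibrium is within an SNR-independent gap of the optimal sum-rate. Under independent Rayleigh fading with equal powers, in the limit of many tones and then high SNR, the equilibria reached are asymptotically optimal, whereas for $\epsilon<1$ every equilibrium loses a factor $\Omega(Q/\log^3Q)$. Finally, for $\epsilon>1$, equal powers and many tones of which few are deeply faded, a probing schedule frees most tones from interference on a time scale independent of the number of tones and of the cross gains.

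## I. Introduction

Iterative waterfilling is the standard way for selfish links to share a frequency-selective channel. It has two well-known weaknesses. It can fail to converge under strong interference, and its equilibria can be far worse than a simple division of the band.

Anandkumar, Anandkumar, Lambotharan and Chambers [1] observed that channel uncertainty can ease the second weakness. Users who guard against the worst cross gains in a ball of radius $\epsilon$ tend to avoid one another, and the sum-rate can rise. Their analysis of this effect covers two users, and their evidence for more users is numerical. The gain also appears to aggravate the first weakness, since their convergence condition fails for every channel once $\epsilon\ge1/(Q-1)$.

This leaves three questions. i) Does enough uncertainty produce exact FDMA for any number of users, and how much is enough? ii) Can selfish updates find such an equilibrium when waterfilling is not a contraction? iii) How much efficiency is gained?

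### A. Summary of Main Results

Our main result is a global convergence theorem for large uncertainty. We modify the algorithm of [1] in two ways: an update acts on a random subset of the tones, and interference estimates carry a small random error. On every sufficiently wide band, the users then stop at an exact FDMA equilibrium once $\epsilon$ exceeds $1$ for concurrent updates, or $\sqrt{Q-1}$ for sequential updates (Theorem 1). Both thresholds are sharp (Theorem 2). For the unmodified simultaneous algorithm we prove a local counterpart: with $\epsilon>1$, bounded gains and many tones per user, a nondegenerate equilibrium is stable exactly when it is FDMA (Proposition 1).

We then bound the sum-rate loss of every FDMA equilibrium (Theorem 3). In wideband Rayleigh fading with equal powers and high SNR, this gives a phase transition at $\epsilon=1$. Below it, even the best equilibrium loses a factor nearly linear in $Q$. Above it, concurrent updates reach an asymptotically optimal equilibrium (Theorem 4).

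Theorem 1 gives no useful bound on the stopping time. For equal powers and a specific probing schedule, Theorem 5 bounds the time needed for approximate separation.

### B. Related Work

Iterative waterfilling for interference channels was introduced in [2]. The standard convergence results assume weak interference or symmetric crosstalk [3], [4]. Examples of divergence appear in [5], [6]. The survey [7] poses the problem of extending the algorithm so that it converges without weak interference. Theorem 1 gives such an extension for the wideband robust game.

Inefficient equilibria are exhibited in [8], and conditions for the optimality of FDMA are given in [9]. Orthogonal equilibria are known to arise under sufficiently strong interference [10], [11]. Our concern is whether they are reached when overlapping equilibria also exist.

The closest work is [1]. Its many-tone result shows that overlap decreases with $\epsilon$ for two users, by an argument that treats the case where shared tones are already a vanishing fraction of the band. Related tendencies under other uncertainty models are reported in [12], [13]. Bistritz and Leshem [14] obtain asymptotically optimal equilibria in a different game, with designed utilities and one channel per user.

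Our proof uses two established ideas. Deducing almost sure convergence from paths to equilibrium is the weak-acyclicity argument of [15]. The quadratic function that we use to compare partitions is the interference-free case of the potential in [3]. The new ingredient is a uniform instability result for shared tones under arbitrary cross gains.

### C. Paper Outline

Section II gives the model and Section III the algorithm. Section IV treats convergence, Section V treats efficiency, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Preliminaries

*Notations used:* $(x)^+=\max(x,0)$, logarithms are natural, and $\log^+x=(\log x)^+$.

There are $Q\ge2$ users and $N\ge2$ tones. User $q$ chooses powers $p_q(k)\ge0$ with $\sum_kp_q(k)=P_q>0$. Put $P=\sum_qP_q$ and $P_{\min}=\min_qP_q$. After normalization by the direct gain, the noise power is $\sigma_q(k)>0$ and the nominal gain from user $r$ to user $q$ is $F_{rq}(k)\ge0$. As in the efficiency analysis of [1], there are no spectral masks and the uncertainty bound is common to all users.

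Under the spherical uncertainty model of [1], the worst-case interference and the payoff are

$$I_q(k)=\sum_{r\ne q}F_{rq}(k)p_r(k)+\epsilon\Big(\sum_{r\ne q}p_r(k)^2\Big)^{1/2},\qquad R_q=\sum_k\log\Big(1+\frac{p_q(k)}{\sigma_q(k)+I_q(k)}\Big).$$

An allocation is a *robust-optimization equilibrium* (RE) if and only if there are water levels $\mu_q$ with

$$p_q(k)=\big(\mu_q-\sigma_q(k)-I_q(k)\big)^+\quad\text{for all }q,k. \tag{1}$$

User $q$ *occupies* tone $k$ if $p_q(k)>0$, and these tones form its *support*. A tone is *shared* if at least two users occupy it, and *idle* if none does. An allocation is *FDMA* if no tone is shared.

We write $R=\sum_qR_q$ for the guaranteed sum-rate, and $R^{\rm nom}$ for the same expression with $\epsilon=0$. The two agree on FDMA allocations. All optima are over power allocations, with interference treated as noise.

## III. Randomized Robust Waterfilling

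Fix an error amplitude $\eta\in(0,1]$, however small.

> **Algorithm 1.** Start from any feasible allocation. In each slot:
>
> 1. Each user $q$ selects a possibly empty set of tones $S_q$.
> 2. Fresh independent errors $\xi_q(k)$ are drawn uniformly from $[0,\eta]$.
> 3. Using the allocation of the previous slot, each user sets
> $$p_q(k)\leftarrow\big(\mu_q-\sigma_q(k)-(1+\xi_q(k))I_q(k)\big)^+,\qquad k\in S_q,$$
> where $\mu_q$ preserves its total power on $S_q$. Its other powers are unchanged.

A schedule is *concurrent* if every tuple $(S_1,\dots,S_Q)$ has conditional probability at least some fixed $\pi>0$, given the past. For example, each user may include each tone independently with any fixed probability in $(0,1)$. A schedule is *sequential* if at most one $S_q$ is nonempty in each slot, and every such tuple has conditional probability at least $\pi$.

Both modifications have a purpose. On a flat symmetric channel, the uniform allocation is a fixed point of the error-free algorithm for every $\epsilon$. With full-band simultaneous updates and $\epsilon\ge1$, two identical users spread evenly over the same half of the band hop between the halves forever, even with errors.

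## IV. Robust-Optimization Equilibria Under Large Uncertainty

Let $\epsilon_*=1$ for concurrent schedules and $\epsilon_*=\sqrt{Q-1}$ for sequential schedules. For $\epsilon>\epsilon_*$, define

$$n=\Big\lfloor\frac{\epsilon_*}{\epsilon-\epsilon_*}\Big\rfloor+1,\qquad \beta=\frac n{n+1}.$$

Then $\beta\ge1/2$ and $\beta\epsilon>\epsilon_*$.

**Condition (W).** There are a set $G$ of $M$ tones and a number $K$ such that, with $u=KP/M$,

$$F_{rq}(k)+\epsilon\le K,\quad \sigma_q(k)\le u\quad(k\in G,\ r\ne q),\qquad\text{and}\qquad u\le\frac{P_{\min}}{112\,Q^3n}.$$

This is a bandwidth condition. Suppose that the powers are proportional to $N$, and that noise and cross gains are bounded by any constant on a fixed fraction of the tones. Then (W) holds for all large $N$. Nothing is assumed about the other tones.

**Theorem 1.** *Let the schedule be concurrent or sequential, let $\epsilon>\epsilon_*$, and assume (W). From every initial allocation, Algorithm 1 almost surely reaches an FDMA robust-optimization equilibrium after finitely many slots and stays there. The expected number of slots is bounded uniformly over initial allocations.*

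*Proof:* See Appendix B.

We say that an outcome *can be arranged* if it occurs within $L$ slots with conditional probability at least $c>0$. Here $L$ and $c$ may depend on the system, $\eta$ and $\pi$, but not on the current allocation or the history. The key step is the following lemma.

**Lemma 1.** *Let $\epsilon>\epsilon_*$, and let $A$ be the set of users occupying a shared tone $k$. Let $T_q$, $q\in A$, be disjoint sets of tones not containing $k$. Using only updates with $S_q=T_q\cup\{k\}$, $q\in A$, it can be arranged that some $q\in A$ leaves $k$ or occupies fewer than $n$ tones of $T_q$.*

*Proof:* See Appendix A.

The two thresholds come from two perturbations. If all interferers raise their powers by $d$, the Euclidean norm in $I_q(k)$ rises by at least $d$. If only the strongest does, the guaranteed rise is $d/\sqrt{Q-1}$. The next theorem shows that this difference is real.

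**Theorem 2.** *Consider the flat channel $P_q=N$, $\sigma_q(k)=\sigma$, $F_{rq}(k)=f\ge0$, with $N$ arbitrarily large.*

1. *If $f+\epsilon<1$, the uniform allocation $p_q(k)=1$ is the only RE.*
2. *If $f+\epsilon/\sqrt{Q-1}<1$, then for every $\delta>0$ there is $\delta_0>0$ with the following property. If $\eta\le\delta_0$, every sequential run that starts within $\delta_0$ of the uniform allocation stays within $\delta$ of it forever.*

*Proof:* See Appendix C.

Thus the conclusion of Theorem 1 fails on arbitrarily wide bands for every $\epsilon<\epsilon_*$. We make no claim at $\epsilon=\epsilon_*$.

The preference for FDMA is also visible without randomization. Call an RE *nondegenerate* if $\mu_q<\sigma_q(k)+I_q(k)$ whenever $p_q(k)=0$.

**Proposition 1.** *Let $\epsilon>1$ and $F_{rq}(k)+\epsilon\le K$ on all tones, and choose an integer $L$ with $\epsilon^{2L}\ge2Q$. Consider a nondegenerate RE in which every user occupies more than $2L(QK)^{2L}$ tones. It is Lyapunov stable under the error-free, full-band simultaneous algorithm of [1] if and only if it is FDMA.*

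*Proof:* See Appendix D.

## V. Efficiency at the Equilibrium: $Q$-User Case

### A. Arbitrary Channels

Let $\sigma_{\min}(k)$ and $\sigma_{\max}(k)$ be the smallest and largest noise powers on tone $k$. Put

$$\Delta=\frac1N\sum_k\log\frac{\sigma_{\max}(k)}{\sigma_{\min}(k)},\qquad \Gamma=\frac1N\sum_k\max_r\sum_{q\ne r}\log\Big(1+\frac1{F_{rq}(k)}\Big).$$

**Theorem 3.** *For $\epsilon>0$, every FDMA RE $\mathbf p$ satisfies*

$$\frac{\max R-R(\mathbf p)}N\le\log\Big(1+\frac P{P_{\min}}\Big)+\Delta+\frac{\sqrt{Q-1}}\epsilon .$$

*If all cross gains are positive, the same bound holds for $R^{\rm nom}$ with the last term replaced by $\Gamma$.*

*Proof:* Put $\bar p=P_{\min}/N$. All levels in (1) are at least $\bar p$. A tone occupied by $q$ alone carries rate $\log(\mu_q/\sigma_q(k))>0$, and an idle tone has $\sigma_{\max}(k)\ge\bar p$. Hence

$$R(\mathbf p)\ge\sum_k\log^+\frac{\bar p}{\sigma_{\max}(k)}.$$

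Now take any allocation. Let $X_k$ be the total power on tone $k$, and let $r$ be its strongest user. The rate of $r$ on this tone is at most $\log^+(\bar p/\sigma_{\min}(k))+\log(1+X_k/\bar p)$. By concavity, the second term averages to at most $\log(1+P/P_{\min})$.

Every other user has $I_q(k)\ge\epsilon(\sum_{s\ne r}p_s(k)^2)^{1/2}$. By $\log(1+x)\le x$ and the Cauchy–Schwarz inequality, their guaranteed rates sum to at most $\sqrt{Q-1}/\epsilon$. The nominal rate of each is at most $\log(1+1/F_{rq}(k))$. Subtracting the lower bound proves both claims. ∎

The gap is unchanged when all noise powers are scaled together. The price of anarchy over FDMA equilibria therefore tends to one at high SNR.

### B. Rayleigh Fading

Let $P_q=N$. Let the gains $H_{rq}(k)$ be independent circular complex Gaussians, of variance $1$ for $r\ne q$ and of fixed variance $g>0$ for $r=q$. Set

$$F_{rq}(k)=\frac{|H_{rq}(k)|^2}{|H_{qq}(k)|^2},\qquad \sigma_q(k)=\frac1{\mathsf{snr}\,|H_{qq}(k)|^2}.$$

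This is the fading model simulated in [1]. We compare an allocation with the optimum under perfect channel knowledge through the ratio $\Theta(\mathbf p)=\max R^{\rm nom}/R^{\rm nom}(\mathbf p)$.

**Theorem 4.** *In this model, with limits in $N$ holding almost surely:*

1. *If $\epsilon>\epsilon_*$, then at each SNR Theorem 1 applies for all large $N$, and*
$$\lim_{\mathsf{snr}\to\infty}\ \limsup_{N\to\infty}\ \max_{\mathbf p\text{ an FDMA RE}}\Theta(\mathbf p)=1 .$$
2. *If $0\le\epsilon<1$, there is $c=c(\epsilon,g)>0$ such that*
$$\liminf_{\mathsf{snr}\to\infty}\ \liminf_{N\to\infty}\ \min_{\mathbf p\text{ an RE}}\Theta(\mathbf p)\ge\frac{c\,Q}{\log^3Q}.$$

*Proof:* See Appendix E.

Part 2 includes every Nash equilibrium of the nominal game, so no rule for selecting equilibria can repair the loss. It was suggested in [1] that $\epsilon$ could serve as a design parameter when the channel is known. In this limit, with concurrent updates, any $\epsilon>1$ suffices.

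### C. Speed of Separation

In the *probing schedule*, every user updates in every slot. The set $S_q$ contains the support of $q$, and each other tone is added (*probed*) independently with probability $\theta\le1/2$.

Let $P_q=N$ and $\epsilon>1$. Call tone $k$ *faded* if $\sigma_q(k)-\min_l\sigma_q(l)>1-\epsilon^{-1/4}$ for some $q$, and let $\phi$ be the fraction of faded tones. For flat noise $\phi=0$. In Rayleigh fading its expectation tends to zero with increasing SNR, uniformly in $N$.

Call a tone *clean* if exactly one user occupies it, with power at least $\epsilon^{-1/4}$. Let $U_t$ be the fraction of tones that are not clean after slot $t$.

**Theorem 5.** *Let $P_q=N$ and $\epsilon>1$, and use the probing schedule. For all cross gains, all initial allocations and all $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,U_t\le C\Big(\phi+\theta\log\frac1\theta+\frac1{\theta T}\Big)+C'\sqrt{\frac{\log N}N},$$

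*where $C$ depends only on $Q,\epsilon,\eta$, and $C'$ only on these and $\theta$.*

*Proof:* See Appendix F.

*Remark 1:* Theorem 5 concerns separation and does not bound the time to an exact equilibrium. Suppose each user replaces $S_q$ by a uniformly random set with probability $\varrho>0$ in each slot. The schedule is then concurrent, so Theorem 1 applies under (W), while the bound above increases by at most $QT\varrho$.

## VI. Conclusions

On a sufficiently wide band, large uncertainty makes randomized robust waterfilling stop at an exact FDMA equilibrium, for any number of users and without weak or symmetric interference. The sharp thresholds are $1$ and $\sqrt{Q-1}$, according to whether users can update together. In wideband Rayleigh fading at high SNR, crossing $\epsilon=1$ removes a loss nearly linear in the number of users. Spectral masks, the boundary case $\epsilon=\epsilon_*$, and a polynomial bound on the time to exact equilibrium remain open.

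## Appendix

We use the following inequality twice. If $\mathbf x'\ge\mathbf 0$ and $\mathbf x\ge\mathbf x'+d\mathbf 1$ with $d\ge0$, then

$$\|\mathbf x\|_2\ge\|\mathbf x'\|_2+d. \tag{2}$$

It follows by squaring, since $\|\mathbf x'\|_1\ge\|\mathbf x'\|_2$.

### A. Proof of Lemma 1

Call the desired outcome an *exit*, and stop at the first one. Write $x_q=p_q(k)$ and $I_q=I_q(k)$. Under the permitted updates, the power $B_q$ of user $q$ on $T_q\cup\{k\}$ is constant. So is the interference that it sees on $T_q$, because these sets are disjoint.

*Reduction to one tone.* For given errors, pouring power $y>0$ on $T_q$ produces the level

$$\Lambda(y)=\min_{\emptyset\ne J\subseteq T_q}\frac1{|J|}\Big(y+\sum_{l\in J}\big[\sigma_q(l)+(1+\xi_q(l))I_q(l)\big]\Big).$$

Its slope is the reciprocal of the number of occupied tones. Put

$$b_q=\Lambda(B_q)-\sigma_q(k),\qquad z=b_q-(1+\xi_q(k))I_q.$$

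If $z\le0$, the update makes $q$ leave $k$. If the update is not an exit, the new power $x$ solves $x+\Lambda(B_q)-\Lambda(B_q-x)=z$, and $\Lambda$ has slope at most $1/n$ on $[B_q-x,B_q]$. Hence

$$\beta z\le x\le z,\qquad x-x'\ge\beta(z-z'). \tag{3}$$

The second inequality compares two non-exit updates with $z\ge z'$ and the same errors on $T_q$.

The quantity $b_q$ is concave and nondecreasing in the errors on $T_q$. Let $b_q[\tau]$ be its value when they all equal $\tau\eta$. If $b_q[1/2]\le0$, one update with these errors at most $\eta/2$ gives an exit. We may therefore assume $b_q[1/2]>0$ for all $q\in A$. By concavity, errors in $[3\eta/4,\eta]$ then give

$$b_q[1]/2\le b_q\le b_q[1].$$

Put $\omega=\min_{q\in A}b_q[1]$ and $\gamma=\eta/32$.

*An auxiliary process.* Let the errors be uniform on $[3\eta/4,\eta]$ for the tones of $T_q$, and uniform on $[0,\eta/2]$ for tone $k$. We choose who updates, beginning with one update by each user in $A$. In each slot the real algorithm makes our choice, with errors in these ranges, with probability at least $\pi4^{-QN}$.

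Call an update *critical* if $\beta(b_q-(1+\eta/2)I_q)<\gamma\omega$. This does not depend on $\xi_q(k)$. At a critical update,

$$I_q>\tfrac23(\omega/2-2\gamma\omega)>\omega/4.$$

An error $\xi_q(k)\ge3\eta/4$ would then give $z<2\gamma\omega-\eta\omega/16=0$. So in the real algorithm a critical update is an exit with probability at least $1/4$.

After the initial round, $x_q\le b_q[1]$ for all $q$. If some $x_q>\omega$, a user $r$ with $b_r[1]=\omega$ is different from $q$ and has $I_r>\omega$. Updating $r$ is then critical.

Define an *alarm* to be an exit, a critical update, or a power $x_q>\omega$ after the initial round. It suffices to produce an alarm in the auxiliary process in bounded time with probability bounded below. By (3), after the initial round and until an alarm,

$$\gamma\omega\le x_q\le\omega\qquad(q\in A). \tag{4}$$

*Coupling.* From a state satisfying (4), consider two runs with the same errors, except on tone $k$ in the first slot. There, the errors are at most $\eta/4$ in the first run and larger by $\eta/4$ in the second. This shift preserves measure. Thus an event that must occur in one of the two runs has probability at least $2^{-Q-1}$.

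Absent an alarm, the powers updated in the first slot differ between the runs by at least $\beta\eta\gamma\omega/4$, all in the same direction.

*Concurrent schedules.* Update all users of $A$ in every slot. By (2) and (3), the order of the two runs reverses in each slot, and their smallest coordinate difference grows by a factor of at least $\beta\epsilon>1$. By (4), one run has an alarm within a bounded number of slots.

*Sequential schedules.* Choose $\kappa<1$ with $\beta\epsilon\kappa>\sqrt{Q-1}$, and proceed in stages. At the start of a stage, let $q,r$ have the two largest powers on $k$. Let $a$ be the third largest power, with $a=0$ if $|A|=2$. Update $q$ and $r$ alternately until there is an alarm or $\min(x_q,x_r)<\kappa a$.

While $x_r\ge\kappa a$,

$$\frac{\partial I_q}{\partial x_r}\ge\frac{\epsilon x_r}{\sqrt{x_r^2+(Q-2)a^2}}\ge\frac{\epsilon\kappa}{\sqrt{Q-1}},$$

and the same holds with $q$ and $r$ interchanged. Until one of two coupled runs ends the stage, their difference therefore grows by a factor of at least $\beta\epsilon\kappa/\sqrt{Q-1}>1$ per slot. So each stage ends in bounded time with probability at least $2^{-Q-1}$.

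Consider the product of the $|A|-1$ smallest powers on $k$. A stage that ends without an alarm multiplies this product by at most $\kappa$. Indeed, the smaller of $x_q,x_r$ was at least $a$ and is now below $\kappa a$, and the powers outside the pair are unchanged. By (4), the product lies between $(\gamma\omega)^{|A|-1}$ and $\omega^{|A|-1}$. An alarm must therefore occur within a bounded number of stages.

All these bounds are independent of $\omega$ and of the starting allocation. ∎

### B. Proof of Theorem 1

An FDMA RE is unchanged by every update. The errors have no effect on a user's own tones, and they make the other tones no more attractive. It thus suffices to show that reaching an FDMA RE can be arranged. The probability of not having reached one after $jL$ slots is then at most $(1-c)^j$.

Put $h=4Q^2n$ and $v=(4Q+1)u$. Since $K>1$, Condition (W) gives

$$v+5u\le\frac{P_{\min}}{4h},\qquad M\ge28Q^2h. \tag{5}$$

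Define $\lambda_q(T)$ by $\sum_{k\in T}(\lambda_q(T)-\sigma_q(k))^+=P_q$, with $\lambda_q(\emptyset)=\infty$. We use three facts.

- If $q$ updates on a superset of $T$ and nobody else occupies $T$, its level and its updated powers are at most $\lambda_q(T)$.
- If $T\subseteq G$, then $\lambda_q(T)\le u+P_q/|T|$. In particular, $\lambda_q(T)\le v$ if $|T|\ge M/(4Q)$.
- At least $M/2$ tones of $G$ carry total power at most $2P/M$. We call them *light*. On a light tone, $I_q(k)\le2u$.

Outside applications of Lemma 1, users update one at a time.

*Step 1: Reduce to at most $h/4$ shared tones.* Suppose that all users of a shared tone $k$ occupy more than $Qn$ tones. Choose disjoint $n$-element sets $T_q$ in their supports, avoiding $k$. Lemma 1 shrinks one support and enlarges none. After at most $QN$ repetitions, every shared tone lies in a support of size at most $Qn$. At most $Q^2n=h/4$ tones are then shared.

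*Step 2: Give each user a private set.* Without increasing the number of shared tones, we obtain disjoint sets $T_q$ such that

$$\text{no user other than }q\text{ occupies a tone of }T_q,\qquad \lambda_q(T_q)\le2P_q/h. \tag{6}$$

For some user $r$, at least $(M/2-h/4)/Q$ light tones are occupied by no other user. By (5), we can split them into sets $J_q$ of size $h$, for $q\ne r$, and a set $T_r$ of size at least $M/(4Q)$. Then $\lambda_r(T_r)\le v$.

For $q\ne r$, let $E_q$ be the set of tones occupied by $q$ alone at the start of this step. If $\lambda_q(E_q)\le2P_q/h$, take $T_q=E_q$. Otherwise take $T_q=J_q$, and let $q$ update on its support together with $J_q$.

In the latter case, the level $\mu$ of this update exceeds $P_q/(4h)$. If it did not, at most $(h/4+h)\mu<P_q/2$ would be placed outside $E_q$. Doubling a level at least doubles the power poured, so $\lambda_q(E_q)\le2\mu$ would follow, a contradiction. Hence $q$ puts more than $P_q/(4h)-5u\ge v$ on each tone of $J_q$.

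Finally, let $r$ update on its support together with $T_r$. Its level is at most $v$, so it vacates every $J_q$ that was entered. Since $\lambda_q(J_q)\le u+P_q/h\le2P_q/h$, (6) holds.

*Step 3: Reach FDMA.* Let each user update on its support together with $T_q$. All powers of user $q$ are now at most $2P_q/h$, and further updates on supersets of $T_q$ preserve this.

Add to each $T_q$ all tones occupied by $q$ alone, and choose a shared tone $k$. At most $P_q/2$ lies on shared tones. So throughout an application of Lemma 1, each user $q$ of $k$ occupies at least $h/4\ge n+1$ tones of $T_q\cup\{k\}$. The lemma therefore removes a user from $k$. It creates no shared tone and preserves (6). At most $Qh/4$ repetitions give an FDMA allocation.

*Step 4: Reach an equilibrium.* For a partition $\mathcal D=(D_1,\dots,D_Q)$ of the tones, let $\mathbf p^{\mathcal D}$ be the allocation in which each $q$ waterfills on $D_q$ alone. Its levels are $\mu_q=\lambda_q(D_q)$. Call $\mathcal D$ *admissible* if $\mu_q\le2P_q/h$ for all $q$. Each user then occupies at least $h/2$ tones. After Step 3, one update per user produces $\mathbf p^{\mathcal D}$ for an admissible $\mathcal D$.

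If $\mathbf p^{\mathcal D}$ is not an RE, there is a *violation*: a tone $k\in D_r$ and a user $q\ne r$ with

$$w:=\mu_q-\sigma_q(k)>(F_{rq}(k)+\epsilon)x,\qquad x:=p_r(k).$$

We prove three claims about transferring $k$ from $D_r$ to $D_q$.

(a) *The transfer can be arranged.* If $x=0$, one update by $q$ suffices. Otherwise let $q$ and $r$ update alternately on $D_q\cup\{k\}$ and $D_r$. The level of $q$ stays at most $\mu_q$, and that of $r$ stays at least $\mu_r$. Both users therefore keep at least $h/2-1\ge n$ tones other than $k$, and (3) applies while they occupy $k$.

First take all errors to be zero. User $q$ enters $k$. The successive decreases of $p_r(k)$ and increases of $p_q(k)$ then grow by a factor of at least $\beta\epsilon>1$, until $r$ leaves. The next update strictly increases $p_q(k)$, so $z<0$ at the following update of $r$.

By continuity, this strict inequality persists for all sufficiently small errors. User $r$ then waterfills exactly on $D_r\setminus\{k\}$, and one more update by $q$ completes the transfer. There are finitely many partitions, so the time and probability bounds are uniform.

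(b) *The transfer decreases a potential.* Define

$$\Psi(\mathcal D)=\sum_q\min\Big\{\sum_{l\in D_q}\Big(\sigma_q(l)y_l+\frac{y_l^2}2\Big):y_l\ge0,\ \sum_{l\in D_q}y_l=P_q\Big\}.$$

The minimizers form $\mathbf p^{\mathcal D}$. User $r$ can spread $x$ equally over $n$ other occupied tones, so its term increases by at most $x^2/2+x^2/(2n)=x^2/(2\beta)$.

If $q$ moves power $y\le\beta w$ to $k$ and waterfills the rest on $D_q$, it keeps at least $h/2-1\ge n$ tones there. The derivative of its cost in $y$ is thus at most $-w+y/\beta$. Integrating, its term decreases by at least $\beta w^2/2$. Since $\beta w>x$, the potential strictly decreases.

(c) *Some transfer preserves admissibility.* Suppose that $\mu_q>v$ for some $q$. Choose $D_r$ containing at least $M/(2Q)$ light tones, and let $k$ be one of them. Then $\mu_r\le\lambda_r(D_r\setminus\{k\})\le v$, so $r\ne q$. Also $w>v-u\ge2u\ge(F_{rq}(k)+\epsilon)x$. This is a violation, and its transfer preserves admissibility.

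If instead all levels are at most $v$, choose any violation. The new level of $r$ is at most $\mu_r+x\le2v\le2P_r/h$. In both cases no other level increases.

By (a)–(c), we can arrange a sequence of admissible partitions with strictly decreasing $\Psi$. Its length is bounded by the number of partitions, and it ends at an FDMA RE. ∎

### C. Proof of Theorem 2

*Part 1.* Take an RE and users with $\mu_r\ge\mu_q$. If $p_q(k)>p_r(k)$, then $I_r(k)-I_q(k)\le(f+\epsilon)(p_q(k)-p_r(k))$. By (1),

$$\mu_r-\mu_q\le(f+\epsilon-1)(p_q(k)-p_r(k))<0,$$

a contradiction. So $p_r(k)\ge p_q(k)$ on every tone, and equality holds because the totals agree. All users thus have the same allocation, and (1) forces it to be constant across tones.

*Part 2.* Let $a=f+\epsilon/\sqrt{Q-1}<1$, and let $\mathbf d$ be the deviation from the uniform allocation. Let $\Pi_S$ be the Euclidean projection onto zero-sum vectors supported on $S$. For small $\mathbf d$ and $\eta$, an update by $q$ on $S$ keeps all powers positive and has the form

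$$\mathbf d_q\leftarrow\mathbf d_q-\Pi_S\Big(\mathbf d_q+a\sum_{r\ne q}\mathbf d_r\Big)+\mathbf e,\qquad \mathbf e\in\operatorname{range}\Pi_S,\quad\|\mathbf e\|\le C_1(\eta+\|\mathbf d\|^2).$$

Use the inner product with the positive definite Gram matrix $((1-a)\mathbf I+a\mathbf 1\mathbf 1^T)\otimes\mathbf I_N$. Update $t$ is then $\mathbf d^t=\mathbf O_t\mathbf d^{t-1}+\mathbf e^t$, where $\mathbf O_t$ is one of finitely many orthogonal projections and $\mathbf e^t\in\ker\mathbf O_t$.

We use the following result [16]. For finitely many orthogonal projections in a finite-dimensional space, there is $C_2$ such that any trajectory obtained by applying them, in any order, to a unit vector has total length at most $C_2$.

Take a unit vector $\mathbf y^T$ and put $\mathbf y^{t-1}=\mathbf O_t\mathbf y^t$. Since $\mathbf y^{t-1}\perp\mathbf e^t$,

$$\langle\mathbf y^T,\mathbf d^T\rangle=\langle\mathbf y^0,\mathbf d^0\rangle+\sum_{t=1}^T\langle\mathbf y^t-\mathbf y^{t-1},\mathbf e^t\rangle .$$

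Hence $\|\mathbf d^T\|\le\|\mathbf d^0\|+C_1C_2(\eta+\max_{t<T}\|\mathbf d^t\|^2)$. We may assume that $\delta$ is small and $C_1C_2\delta\le1/2$. If $\|\mathbf d^0\|+C_1C_2\eta\le\delta/2$, induction gives $\|\mathbf d^T\|\le\delta$ for all $T$. ∎

### D. Proof of Proposition 1

By nondegeneracy, one iteration maps a neighbourhood of the RE into allocations with the same supports as the RE. If the RE is FDMA, the second iteration returns exactly to it. Stability follows by continuity.

Suppose instead that $s\ge1$ tones are shared. On allocations with these supports the iteration is smooth. Its Jacobian has the same nonzero eigenvalues as $-(\mathbf I-\mathbf E)\mathbf B$, acting on the at most $Qs$ coordinates of the shared tones.

Here $\mathbf B$ is the derivative of the interference. It is block diagonal by tone, with $\|\mathbf B\|_2\le QK$. The matrix $\mathbf E$ accounts for the water levels. It is block diagonal by user, and each entry of block $q$ is the reciprocal of the support size of $q$. Thus $\mathbf 0\preceq\mathbf E\preceq\mathbf I$ and $\operatorname{tr}\mathbf E<Qs/(2L(QK)^{2L})$.

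Each block of $\mathbf B$ dominates $\epsilon\mathbf C$ entrywise, where $C_{qq}=0$ and $C_{qr}=p_r(k)/(\sum_{j\ne q}p_j(k)^2)^{1/2}$. The nonnegative matrix $\mathbf C$ is diagonally similar to a symmetric matrix, and its row sums are at least one. Hence $\operatorname{tr}\mathbf C^{2L}\ge1$, and $\operatorname{tr}\mathbf B^{2L}\ge s\epsilon^{2L}\ge2Qs$. Telescoping gives

$$\operatorname{tr}\big((\mathbf I-\mathbf E)\mathbf B\big)^{2L}\ge\operatorname{tr}\mathbf B^{2L}-2L\|\mathbf B\|_2^{2L}\operatorname{tr}\mathbf E>Qs .$$

Some eigenvalue therefore has modulus greater than one, and the RE is unstable. ∎

### E. Proof of Theorem 4

Dividing the band equally shows that $\liminf_N\max R^{\rm nom}/N\ge\log\mathsf{snr}-O(1)$.

*Part 1.* Choose $K$ so that a tone satisfies $F_{rq}(k)+\epsilon\le K$ and $\sigma_q(k)\le K$, for all $r\ne q$, with probability greater than $1/2$. For large $N$ these tones give $M\ge N/2$ and $K\le u\le2KQ$, while $P_{\min}=N$. So (W) holds. Both $\Delta$ and $\Gamma$ converge to finite limits that do not depend on the SNR, and Theorem 3 gives the claim.

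*Part 2.* Take any RE and label the users so that $\mu_1\ge\dots\ge\mu_Q\ge1$. There are finitely many labellings, so the laws of large numbers below hold uniformly over equilibria.

We first show that the upper half of the levels is large. On tone $k$, join $q$ and $r$ if $|H_{rq}(k)|\ge1$ and $|H_{qr}(k)|\ge1$. This is a random graph with edge probability $e^{-2}$. By a union bound, its independence number $a_k$ has mean $O(\log Q)$. The variable $g_k=\max(1,\max_q|H_{qq}(k)|^2)$ is independent of $a_k$ and also has mean $O(\log Q)$.

The Motzkin–Straus inequality [17] states that $\mathbf x^T(\mathbf I+\mathbf A)\mathbf x\ge\|\mathbf x\|_1^2/a$ for $\mathbf x\ge\mathbf 0$, where $\mathbf A$ is the adjacency matrix of a graph with independence number $a$. Fix $j\le Q/2$ and put $X_k=\sum_{q\ge j}p_q(k)$. By (1),

$$\mu_jX_k\ge\sum_{q\ge j}p_q(k)\big(p_q(k)+I_q(k)\big)\ge\frac{X_k^2}{g_ka_k}.$$

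So $X_k\le\mu_jg_ka_k$. The average of $X_k$ is at least $Q/2$. Hence, for large $N$ and some $c_1=c_1(g)>0$,

$$\mu_j\ge c_1Q/\log^2Q\qquad(j\le Q/2). \tag{7}$$

Fix a small $\tau>0$. Call a tone *regular* if all its noise powers are at most $\tau$ and all its cross gains are at most $\tau^{-1/2}$. Say that user $j$ *dominates* tone $k$ if $p_j(k)>0$ and $p_q(k)\le\tau p_j(k)$ for all $q\ne j$. On a regular tone dominated by $j$, (1) gives

$$\mu_j\le\tau\mu_j+(1+2Q\sqrt\tau)p_j(k),$$

$$\mu_j\le\mu_q\le\big(F_{jq}(k)+\epsilon+2\tau+2Q\sqrt\tau\big)\mu_j\qquad(q<j).$$

For small $\tau$, it follows that $p_j(k)\ge\mu_j/2$, and that $F_{jq}(k)\ge(1-\epsilon)/2$ for all $q<j$.

For a fixed labelling, the latter $j-1$ events are independent, each with probability $\alpha=\alpha(\epsilon,g)<1$. The fraction of tones that are regular and dominated by $j$ is therefore at most $\min(\alpha^{j-1}+o(1),2/\mu_j)$. By (7), the sum over $j$ is at most $C_3\log^3Q/Q+o(1)$, where $C_3=C_3(\epsilon,g)$.

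Let $f_k$ be the smallest cross gain on tone $k$. On an undominated tone, the nominal sum-rate is at most $Q\log(1+1/(\tau f_k))$. This has a finite mean that does not depend on the SNR. On any tone, for $\mathsf{snr}\ge1$, the nominal sum-rate is at most

$$\log\mathsf{snr}+\log g_k+\log\Big(1+\sum_qp_q(k)\Big)+Q\log(1+1/f_k),$$

and the last three terms are nonnegative with bounded averages.

The limiting fraction of irregular tones vanishes as $\mathsf{snr}\to\infty$ and then $\tau\to0$. Thus $R^{\rm nom}/(N\log\mathsf{snr})$ is asymptotically at most $C_3\log^3Q/Q$, uniformly over equilibria. ∎

### F. Proof of Theorem 5

By enlarging $C$, we may assume that $\theta$ is small in terms of $Q$ and $\epsilon$. Subtracting $\min_l\sigma_q(l)$ from the noise of user $q$ does not affect the powers. After this shift, all levels are at least one, and $\sigma_q(k)\le\delta:=1-\epsilon^{-1/4}$ on unfaded tones.

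*Shared tones.* Let $Z_t$ be the number of unfaded shared tones at time $t$. Condition on the history up to $t$. Fix one such tone $k$, with user set $A$ and powers $\mathbf x^0$. For an arbitrary array of levels $\boldsymbol\ell\in[1,\infty)^{Q\times L}$, use the errors of the next $L$ slots to define

$$x_q^j=\ell_q^j-\sigma_q(k)-(1+\xi_q^j)I_q(\mathbf x^{j-1}),\qquad q\in A,\quad 1\le j\le L .$$

Let $\mathcal E_k(\boldsymbol\ell)$ be the event that all these values are positive and $\min_qx_q^L\le1/\theta$.

Suppose that two error arrays lie in this event, and that the second is obtained by adding $s>0$ to every $\xi_q^1$ and subtracting $s$ from every $\xi_q^2$. Denote its run by $\tilde{\mathbf x}$. Then $x_r^1-\tilde x_r^1=sI_r(\mathbf x^0)$. Choose $r\in A\setminus\{q\}$ minimizing $I_r(\mathbf x^0)$. By (2),

$$\tilde x_q^2-x_q^2\ge sI_q(\mathbf x^1)+sI_r(\mathbf x^0)\ge s\big(x_r^1+I_r(\mathbf x^0)\big)\ge s(1-\delta)/2 .$$

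Each later step reverses the order of the runs and multiplies their smallest difference by at least $\epsilon$. Hence

$$s\le s_0:=\frac{2\epsilon^{2-L}}{\theta(1-\delta)}.$$

Every line in this direction enters the cube of errors through one of at most $2Q$ faces. Fubini's theorem gives $\Pr\mathcal E_k(\boldsymbol\ell)\le2Qs_0/\eta$. Choose $L=O(\log(1/\theta))$ so that this is at most $1/2$.

The actual levels depend on the errors on all tones, so we need a bound uniform in $\boldsymbol\ell$. The event is semialgebraic jointly in $\boldsymbol\ell$, the tone data and the errors. The sections of a fixed semialgebraic set form a class of finite Vapnik–Chervonenkis dimension [18], which here depends only on $Q$ and $L$. For such a class and at most $N$ independent samples, symmetrization and Sauer's lemma bound the expected largest deviation of a count from its mean by $O(\sqrt{N\log N})$ [19]. That argument does not need identical distributions. Therefore

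$$\mathbb E\sup_{\boldsymbol\ell}\sum_k\mathbf 1_{\mathcal E_k(\boldsymbol\ell)}\le Z_t/2+C'\sqrt{N\log N}.$$

One of the $Z_t$ tones ends the block with fewer users unless it is probed, ends with total power above $1/\theta$, or satisfies $\mathcal E_k$ at the actual levels. The expected number of probes is at most $QL\theta N$. At most $Q\theta N$ tones have total power above $1/\theta$.

Let $Y_t$ be the sum over unfaded tones of $(\text{number of users}-1)^+$. Then $Z_t\le Y_t\le QZ_t$, and each probe increases $Y_t$ by at most one. So

$$\mathbb EY_{t+L}\le\Big(1-\frac1{2Q}\Big)\mathbb EY_t+3QL\theta N+C'\sqrt{N\log N}.$$

Since $Y_t\le QN$ and $L=O(1/\theta)$, the time average of $\mathbb EZ_t/N$ satisfies the bound in the theorem.

*Held tones.* For $t\ge1$, say that $q$ *holds* an unfaded tone if it is the only occupant at time $t$ and no other user occupied the tone at time $t-1$. Its power there is at least $(1-\delta)\mu_q^t$, so the tone is clean.

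Let $h_q^t$ count the tones held by $q$. Let $V_t$ count the idle unfaded tones, and $W_t$ all remaining tones. A tone counted by $W_t$ is faded, is shared at time $t$ or $t-1$, or has just been probed. Hence

$$\mathbb EW_t\le\phi N+\mathbb EZ_t+\mathbb EZ_{t-1}+Q\theta N. \tag{8}$$

*Idle tones.* Put $m_t=\min_qh_q^t$ and $c=\sqrt\epsilon-1$. The power constraints give

$$(1-\delta)\mu_q^{t+1}h_q^t\le N,\qquad \mu_r^t(h_r^t+W_t)\ge N.$$

A tone held by $r$ remains held unless some other user $q$ enters it. Entry requires $\mu_q^{t+1}>\epsilon(1-\delta)\mu_r^t$, and hence $h_r^t+W_t\ge(1+c)m_t$. This inequality implies

$$h_r^t\le(1+1/c)(h_r^t-m_t)+W_t/c.$$

For small $\theta$, any user $r$ that can lose a held tone therefore satisfies $(1-Q\theta)h_r^t\ge m_t-Q\theta W_t/c$.

Such a user loses at most those of its held tones that are probed, whose expected number is at most $Q\theta h_r^t$. Every user gains the idle unfaded tones that it alone probes, whose expected number is at least $\theta V_t/2$. So each $h_r^{t+1}$ is bounded below by a variable with conditional mean at least $m_t+\theta V_t/2-Q\theta W_t/c$ and conditional variance at most $N$. Taking the minimum over users,

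$$\mathbb Em_{t+1}\ge\mathbb Em_t+\frac\theta2\mathbb EV_t-\frac{Q\theta}c\mathbb EW_t-Q\sqrt N .$$

Summing over $t$ and using $0\le m_t\le N$ gives

$$\sum_{t=1}^T\mathbb EV_t\le\frac{2N}\theta+\frac{2Q}c\sum_{t=1}^T\mathbb EW_t+\frac{2QT\sqrt N}\theta .$$

Since $NU_t\le V_t+W_t$, the theorem follows from (8) and the bound on $Z_t$. ∎

## References

[1] A. J. G. Anandkumar, A. Anandkumar, S. Lambotharan, and J. A. Chambers, "Robust rate maximization game under bounded channel uncertainty," *IEEE Trans. Veh. Technol.*, vol. 60, no. 9, 2011; arXiv:1011.1566.

[2] W. Yu, G. Ginis, and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, 2002.

[3] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP J. Appl. Signal Process.*, 2006.

[4] G. Scutari, D. P. Palomar, and S. Barbarossa, "Asynchronous iterative water-filling for Gaussian frequency-selective interference channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

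[5] A. Leshem and E. Zehavi, "Game theory and the frequency selective interference channel," *IEEE Signal Process. Mag.*, vol. 26, 2009.

[6] M. Hong and A. Garcia, "Averaged iterative water-filling algorithm: Robustness and convergence," arXiv:1102.1960, 2011.

[7] M. Hong and Z.-Q. Luo, "Signal processing and optimal resource allocation for the interference channel," arXiv:1206.5144, 2012.

[8] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[9] S. Hayashi and Z.-Q. Luo, "Spectrum management for interference-limited multiuser communication systems," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] G. Scutari, D. P. Palomar, and S. Barbarossa, "Optimal linear precoding strategies for wideband noncooperative systems based on game theory, Part I: Nash equilibria," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[11] O. Popescu, D. C. Popescu, and C. Rose, "Simultaneous water filling in mutually interfering systems," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

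[12] R. Gohary and T. Willink, "Robust IWFA for open-spectrum communications," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[13] S. Parsaeefard and A. R. Sharafat, "Robust spectrum sharing via worst case approach," arXiv:1103.4873, 2011.

[14] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957, 2017.

[15] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

[16] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.

[17] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[18] G. Stengle and J. E. Yukich, "Some new Vapnik–Chervonenkis classes," *Ann. Statist.*, vol. 17, 1989.

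[19] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001, Chs. 3–4.
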